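# Minimax Instability in Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Clémençon, Depecker and Vayatis (2013) measure the instability of a ranking algorithm by the expected Kendall distance between the outputs of two independent runs, and observe that aggregation can reduce it. We determine how far it can be reduced in the worst case. On a finite feature space with masses $w_k$, for every algorithm and every sample size, there is a posterior probability for which instability plus expected AUC deficit is at least $(1-\sum_k w_k^3)/6$. The bound doubles when ties are forbidden. Conversely, we replace the median in RANKING FOREST by a randomly rounded consensus. Suppose that the numbers of trees and of unlabeled points grow and that the resampling fraction vanishes. Then, uniformly over base learners and distributions, this forest has the expected pairwise risk of its trees up to $o(1)$, and instability at most $1/6+o(1)$. On finite spaces the two results give the exact asymptotic minimax instability of uniformly consistent algorithms, both globally and locally around each posterior probability. We also find the exact value when only pointwise consistency is required.

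**Keywords:** bipartite ranking, AUC criterion, ranking stability, Kendall tau, bagging, rank aggregation, minimax lower bound, randomized rounding

## 1. Introduction

Resampling and aggregation were introduced as a remedy for unstable learning methods (Breiman, 1996). Clémençon et al. (2013) carried them over to bipartite ranking with the RANKING FOREST algorithm. They also proposed a criterion by which to judge the remedy: the expected Kendall distance between rankings learned from two independent samples. Their experiments show that a forest can improve on a single tree in both AUC and stability. Under a noise condition, which in particular excludes finite feature spaces, their Proposition 10 implies that accurate algorithms are stable. We ask how much stability an accurate algorithm can guarantee without such a condition.

Two independent uniformly random orderings disagree on half of the pairs, so the reference value is $1/2$. We show that the best guarantee on a large finite space with uniform masses is about $1/6$, or about $1/3$ if ties are forbidden. The lower bound holds for every algorithm at every sample size. The upper bound is attained asymptotically by a forest with a new aggregation step, which uses no labels and works on any feature space.

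The closest earlier results concern classification. Sun et al. (2016) obtained minimax rates for the analogous instability under smoothness and margin conditions. Chase et al. (2023) used the Poincaré–Miranda theorem to bound the probability that two runs return the same classifier, and suggested studying the distance between the two outputs instead. Hopkins et al. (2025) showed with the same theorem that approximate agreement also requires shared randomness. We borrow from these two papers the idea of locating a hard distribution as a fixed point. In ranking, transitivity couples the pairwise decisions, and they cannot all be forced to be fair coin flips. What can be forced is near equality of the *mean ranks*. An inequality going back to Daniels (1950) then gives the constant.

On the positive side, bagging stabilizes bounded real-valued predictions without assumptions (Soloff et al., 2024), but sorting is discontinuous near ties (see Hall and Miller, 2009). Earlier remedies stabilize a set of rankings (Liang et al., 2025) or the rank probabilities of a random ranking (Devic et al., 2024). Neither bounds the distance between two rankings actually returned. Randomly shifted rounding is a standard tool when the two runs share the shift (Impagliazzo et al., 2022). We show that it is minimax optimal for the Kendall distance when they share nothing. To our knowledge, neither the exact constants nor an aggregation rule attaining them were known.

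Section 2 fixes the framework, and Section 3 gives the lower bound. The new forest is described and analyzed in Section 4. Section 5 combines the two into exact minimax statements, and Section 6 concludes. Proofs are in the Appendix.

## 2. Probabilistic Setup for Ranking Stability

*Data and accuracy.* Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb P\{Y=+1\mid X=x\}$ and $p=\mathbb E\,\eta(X)$. Let $X'$ be an independent copy of $X$. For a real function $g$ on $\mathcal X$, put $\Delta g(x,x')=g(x)-g(x')$.

A scoring rule is a measurable map $s:\mathcal X\to\mathbb R$. It ranks pairs through $\sigma_s=\operatorname{sgn}\Delta s\in\{-1,0,1\}$. Its *regret* is

$$R(s)=\tfrac12\,\mathbb E\big[(|\Delta\eta|-\Delta\eta\cdot\sigma_s)(X,X')\big].\tag{1}$$

When $0<p<1$, the AUC with ties counted for one half satisfies

$$\mathrm{AUC}(s)=\frac12+\frac{\mathbb E[(\Delta\eta\cdot\sigma_s)(X,X')]}{4p(1-p)},\qquad R(s)=2p(1-p)\,(\mathrm{AUC}^*-\mathrm{AUC}(s)).\tag{2}$$

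A pair contributes to (1) only if $|\Delta\eta|\le|\Delta(s-\eta)|$, so $R(s)\le2\,\mathbb E|s(X)-\eta(X)|$.

*Measuring instability.* The probabilistic Kendall distance is $d_X(s,s')=\frac12\mathbb E|\sigma_s-\sigma_{s'}|(X,X')$. It charges $1$ for a reversed pair and $1/2$ for a pair tied by exactly one rule. A *ranking algorithm* $\mathbf S$ maps $n$ independent copies of $(X,Y)$, and possibly auxiliary randomness, to a scoring rule $\hat s_n$. We assume joint measurability throughout.

**Definition 1** (INSTABILITY; Clémençon et al., 2013) *Let $\hat s_n,\hat s_n'$ come from two runs of $\mathbf S$ with independent samples and independent auxiliary randomness. We set*

$$\mathbf{Instab}_n(\mathbf S,\eta)=\mathbb E\,d_X(\hat s_n,\hat s_n'),\qquad\mathbf{Reg}_n(\mathbf S,\eta)=\mathbb E\,R(\hat s_n).$$

The dependence on $\mu$ is left implicit. By symmetry in $(X,X')$, $d_X(s,s')$ is the probability that exactly one of $s(X)>s(X')$ and $s'(X)>s'(X')$ holds. Hence

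$$\mathbf{Instab}_n(\mathbf S,\eta)=2\iint\varphi(1-\varphi)\,d\mu\,d\mu,\qquad\varphi(x,x')=\mathbb P\{\hat s_n(x)>\hat s_n(x')\}.\tag{3}$$

*Cells and ties.* Let $\mathcal P=\{\mathcal C_1,\dots,\mathcal C_K\}$ be a partition of $\mathcal X$ with masses $w_k=\mu(\mathcal C_k)>0$.

**Definition 2** (ALGORITHM BASED ON A PARTITION) *An algorithm is $\mathcal P$-based if all its outputs are constant on each cell of $\mathcal P$. It is tie-free if, in addition, distinct cells always receive distinct scores.*

On a finite space, every algorithm is based on the partition into points. On a continuous space, the definition covers trees and forests whose cuts belong to a fixed finite grid. For such algorithms we write $\varphi_{ij}$ for the value of $\varphi$ on $\mathcal C_i\times\mathcal C_j$.

**Lemma 3** (BREAKING TIES) *Let $\mathbf S$ be $\mathcal P$-based, and let $\mathbf S^+$ break its ties in favor of the cell with the larger index. For every $\eta$, the instability and the regret of $\mathbf S^+$ are at most twice those of $\mathbf S$.*

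Our bounds are expressed through the following quantity. For a nonempty $A\subset\{1,\dots,K\}$ with mass $\alpha=\sum_{i\in A}w_i$, let

$$I(A)=\frac{\alpha^3-\sum_{i\in A}w_i^3}{6\alpha}.$$

For the full index set this equals $I(w)=(1-\sum_kw_k^3)/6$, which is $(1-K^{-2})/6$ when the masses are equal.

## 3. A Lower Bound on Instability

The argument has two steps. A random strict order with nearly equal mean ranks is unstable, and any accurate tie-free algorithm can be driven to have nearly equal mean ranks.

### 3.1 Instability and Mean Ranks

The first step is a weighted form, for random orders, of the inequality of Daniels (1950) between the Kendall and Spearman coefficients.

**Proposition 4** *Let $\sigma$ be the sign matrix of a random strict order on $A$. Put $T=\mathbb E\sigma$ and $r_i=\sum_{j\in A}w_jT_{ij}$. Then*

$$\frac12\sum_{i,j\in A,\ i\ne j}w_iw_j(1-T_{ij}^2)\ \ge\ 2I(A)-\sum_{i\in A}w_i|r_i|.$$

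For a tie-free algorithm, the left-hand side is the contribution to (3) of the pairs inside $A$.

### 3.2 Hard Distributions

We allow several groups of cells, as this will give the local result of Section 5.

**Theorem 5** (LOWER BOUND) *Let $\mathbf S$ be $\mathcal P$-based and let $n\ge1$. Let $\mathcal A$ be a partition of $\{1,\dots,K\}$. For each $A\in\mathcal A$, let $J_A\subset[0,1]$ be a closed interval of length at least $\rho>0$. There exists $\eta$, constant on each cell and with values in $J_A$ on the cells of $A$, such that*

$$\mathbf{Instab}_n(\mathbf S,\eta)+\frac1\rho\,\mathbf{Reg}_n(\mathbf S,\eta)\ \ge\ \sum_{A\in\mathcal A}I(A).$$

*If $\mathbf S$ is tie-free, the right-hand side can be doubled.*

**Corollary 6** (AUC AND INSTABILITY) *Let $\mathbf S$ be $\mathcal P$-based and let $n\ge1$. Let $\mathcal H$ be the set of functions $\eta$ that are constant on each cell and take values in $[1/4,3/4]$.*

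*(i) For some $\eta\in\mathcal H$,*

$$\mathbf{Instab}_n(\mathbf S,\eta)+\mathbb E[\mathrm{AUC}^*-\mathrm{AUC}(\hat s_n)]\ \ge\ \frac{1-\sum_kw_k^3}{6}.$$

*If $\mathbf S$ is tie-free, $6$ can be replaced by $3$.*

*(ii) If $\mathbf S$ is tie-free and $\mathbb E\,\mathrm{AUC}(\hat s_n)\ge1/2$ for all $\eta\in\mathcal H$, then $\mathbf{Instab}_n(\mathbf S,\eta)\ge(1-\sum_kw_k^3)/3$ for some $\eta\in\mathcal H$.*

The hard $\eta$ depends on $\mathbf S$ and on $n$, but the bound does not, and the algorithm may know $\mu$. By (ii), a tie-free algorithm incurs the full bound as soon as it is never worse than chance.

**Remark 7** (SYMMETRIC ALGORITHMS) *Suppose that $\mathbf S$ is tie-free and that flipping all labels reverses its output in distribution. At $\eta\equiv1/2$ we then have $\varphi_{ij}=1/2$ for $i\ne j$, so the instability is $(1-\sum_kw_k^2)/2$. For equal masses this is $3K/(K+1)$ times $I(w)$. This applies to any forest with these two properties, whatever its number of trees.*

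**Remark 8** (ON THE ROLE OF CELLS) *The restriction to $\mathcal P$-based algorithms cannot be dropped when $\mu$ is fixed and continuous, because the location within a cell can then serve as a shared dither. Let $\mu$ be uniform on $[0,1]^q$, cut into $k^q$ equal cubes. Let $\hat\eta(x)$ be $k^q/n$ times the number of positive examples in the cube of $x$. With $\{\cdot\}$ the fractional part, put $\hat s_n(x)=\hat\eta(x)+h\{kx^{(1)}\}$ and $\bar s=\mathbb E\hat s_n$.*

*The density of $\bar s(X)$ is at most $1/h$, and $\operatorname{Var}\hat\eta(x)\le k^q/n$. Chebyshev's inequality at level $h^2$ gives $\mathbb E\,d_X(\hat s_n,\bar s)\le4h+2k^q/(nh^4)$. If $k\to\infty$ and $h\to0$ slowly enough, the instability vanishes uniformly in $\eta$. The regret vanishes uniformly over the functions $\eta$ that are constant on the cells of any given finite partition.*

## 4. Rounded Ranking Forests

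We now construct an aggregation rule that meets the lower bound. In this section $\mathcal X$ and $\mu$ are arbitrary.

### 4.1 Shifted Rounding

Let $\psi(t)=\max(-1,\min(1,t))$, $\psi_+=\max(\psi,0)$, and

$$f(t)=|t|\,(1-|t|)_+=|t|-t\psi(t).$$

Given a function $y$ on $\mathcal X$, draw one variable $U$ uniformly on $[0,1]$ and put $s=\lfloor y+U\rfloor$. Then

$$\mathbb P\{s(x)>s(x')\}=\psi_+(\Delta y(x,x')),\qquad\mathbb E\,\sigma_s=\psi(\Delta y).\tag{4}$$

By (3), two independent shifts give rankings at expected distance $\iint f(\Delta y)\,d\mu\,d\mu$. Whatever $y$ is, this is bounded by the same quantity $I$ that appears in the lower bound.

**Proposition 9** (INSTABILITY OF SHIFTED ROUNDING) *For all positive weights $(w_i)_{i\in A}$ and all real numbers $(y_i)_{i\in A}$,*

$$\sum_{i,j\in A}w_iw_jf(y_i-y_j)\le I(A).$$

The proof amounts to minimizing a weighted version of the circular statistic of Watson (1961).

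### 4.2 The Consensus Equation

It remains to choose $y$ so that rounding preserves the accuracy of the trees. By (1) and antisymmetry, the expected regret of a random rule depends only on its mean rank function $x\mapsto\mathbb E\,\sigma_s(x,X')$. The same fact lies behind the reductions of Balcan et al. (2008) and Ailon and Mohri (2008). We therefore match the mean ranks of $\lfloor y+U\rfloor$ with those of the trees. This leads to a regularized form of the score equations of paired comparison models (see Joe, 1988).

**Lemma 10** *Let $\lambda>0$, let $\nu$ be a probability measure on $\mathcal X$, and let $b$ be bounded and measurable. There is a unique bounded measurable $y$ such that*

$$\lambda y(x)+\int\psi(y(x)-y(z))\,\nu(dz)=b(x)\qquad\text{for all }x\in\mathcal X.\tag{5}$$

*The value $y(x)$ is an increasing function of $b(x)$. For fixed $\nu$, the map $b\mapsto y$ is $1/\lambda$-Lipschitz in the supremum norm.*

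For a measurable antisymmetric kernel $M$ with $|M|\le1$, we denote by $y[\nu,M]$ the solution for $b(x)=\int M(x,z)\,\nu(dz)$.

### 4.3 The ROUNDED FOREST Algorithm

As in Corollary 18 of Clémençon et al. (2013), the input is a training sample $\mathcal D_n$ and an independent unlabeled sample $Z_1,\dots,Z_m$ from $\mu$. Let $\nu_m$ be the empirical measure of the latter.

> **ROUNDED FOREST**
>
> 1. **Parameters.** Any base algorithm (for instance TREERANK with feature randomization), a number of trees $B$, a resample size $n^*\le n$, and $\lambda>0$.
> 2. **Growing.** Draw $B$ independent uniform resamples of size $n^*$ from $\mathcal D_n$, either all with or all without replacement. Run the base algorithm independently on each, obtaining $s_1,\dots,s_B$.
> 3. **Consensus.** Put $\widehat M=B^{-1}\sum_{k=1}^B\sigma_{s_k}$ and $\hat y=y[\nu_m,\widehat M]$.
> 4. **Rounding.** Draw $U$ uniformly on $[0,1]$ and return $\lfloor\hat y+U\rfloor$.

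By Lemma 10, the output orders points by their average rank in the trees and then merges consecutive levels at random. Step 3 needs no combinatorial search. The values $\hat y(Z_j)$ are the fixed point of a contraction, and any other value solves a monotone scalar equation.

**Theorem 11** (ACCURACY AND STABILITY) *Let $\mathbf F$ denote ROUNDED FOREST and put*

$$v=\frac{n^*}{n}+\frac1B+\frac{67}{m}.$$

*For every base algorithm and every distribution $(\mu,\eta)$,*

$$\big|\mathbf{Reg}_{n+m}(\mathbf F,\eta)-\mathbb E\,R(s_1)\big|\le\frac{\sqrt\lambda}{4}+\frac{8}{\lambda m},\qquad\mathbf{Instab}_{n+m}(\mathbf F,\eta)\le\frac16+\frac v\lambda.$$

*If the base algorithm is $\mathcal P$-based, then so is $\mathbf F$, and $1/6$ can be replaced by $I(w)$. For $\lambda=v^{2/3}$, both error terms are at most $v^{1/3}$.*

The trees need not be consistent or stable, and the error terms do not depend on the dimension or on the number of leaves.

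## 5. Exact Minimax Values

We first take $\mathcal X=\{1,\dots,K\}$, with $K\ge2$ and fixed positive masses $w_k$. An algorithm is *uniformly consistent* if $\sup_\eta\mathbf{Reg}_n(\mathbf S,\eta)\to0$. Ranking by empirical frequencies has this property. For $\eta_0\in[0,1]^K$, let

$$I(w,\eta_0)=\sum_{A\text{ level set of }\eta_0}I(A).$$

Let $\mathbf F^*$ be ROUNDED FOREST with empirical frequencies as its base algorithm. It uses half of the available sample for training and the other half as unlabeled points. Its resamples are drawn without replacement, with $n^*\to\infty$, $v\to0$ and $\lambda=v^{2/3}$. It does not use $w$.

**Theorem 12** (GLOBAL AND LOCAL MINIMAX INSTABILITY) *Let $\mathcal X$ be finite as above.*

*(i) For every uniformly consistent $\mathbf S$, every $\eta_0$ and every $\rho>0$,*

$$\liminf_{n\to\infty}\ \sup_{\|\eta-\eta_0\|_\infty\le\rho}\mathbf{Instab}_n(\mathbf S,\eta)\ge I(w,\eta_0).$$

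*In particular, $\liminf_n\sup_\eta\mathbf{Instab}_n(\mathbf S,\eta)\ge I(w)$.*

*(ii) The algorithm $\mathbf F^*$ is uniformly consistent, and $\sup_\eta\mathbf{Instab}_n(\mathbf F^*,\eta)\to I(w)$. For every $\eta_0$,*

$$\lim_{\rho\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\|\eta-\eta_0\|_\infty\le\rho}\mathbf{Instab}_n(\mathbf F^*,\eta)=I(w,\eta_0).$$

*(iii) Among tie-free algorithms the same statements hold with all the values doubled, and with $(\mathbf F^*)^+$ in place of $\mathbf F^*$.*

Next we let $\mathcal X$ be arbitrary and allow $\mu$ to vary. An algorithm *learns* a class $\mathcal S$ of scoring rules if

$$\limsup_{n\to\infty}\ \sup_{\mu,\eta}\Big\{\mathbf{Reg}_n(\mathbf S,\eta)-\inf_{s\in\mathcal S}R(s)\Big\}\le0.$$

Its outputs are unrestricted.

**Corollary 13** (DISTRIBUTION-FREE LEARNING) *Suppose that some algorithm learns $\mathcal S$, and that $\mathcal S$ induces all strict orders on some set of $K$ points. Then*

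$$\frac{1-K^{-2}}6\ \le\ \inf_{\mathbf S\text{ learning }\mathcal S}\ \limsup_{n\to\infty}\ \sup_{\mu,\eta}\mathbf{Instab}_n(\mathbf S,\eta)\ \le\ \frac16.$$

For example, linear scoring rules on $\mathbb R^q$ are learned by empirical risk minimization (see Clémençon et al., 2008), and one can take $K=q+1$.

The AUC-consistency of Clémençon et al. (2013) is required for each fixed distribution only. Call $\mathbf S$ *pointwise consistent* if $\mathbf{Reg}_n(\mathbf S,\eta)\to0$ for every fixed $\eta$. This weaker requirement has its own exact constant.

**Theorem 14** (POINTWISE CONSISTENCY) *Let $\mathcal X$ be finite as above, and let $\omega=\max_{i\ne j}w_iw_j$. Every pointwise consistent algorithm satisfies*

$$\liminf_{n\to\infty}\ \sup_\eta\mathbf{Instab}_n(\mathbf S,\eta)\ge\omega/2.$$

*For some pointwise consistent algorithm, the supremum converges to $\omega/2$.*

For equal masses this value is $1/(2K^2)$, so uniformity cannot be dropped from Theorem 12. As with Hodges' superefficient estimator, the gain has a cost. By Corollary 6, any algorithm attaining $\omega/2$ has a worst-case expected AUC deficit of at least $I(w)-\omega/2-o(1)$.

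## 6. Conclusion

Aggregation can bring the worst-case instability of any ranking method down to $1/6+o(1)$ at a vanishing cost in expected regret. No procedure with this accuracy guarantee achieves a smaller distribution-free constant. On finite spaces the exact value is $(1-\sum_kw_k^3)/6$, and forbidding ties doubles it.

We do not claim that the rate $v^{1/3}$ is optimal, and we have not tested the algorithm empirically. The corresponding constants for the Spearman distances and for criteria focused on the top of the list remain to be found.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

For $i<j$, the algorithm $\mathbf S^+$ places $i$ above $j$ with probability $\varphi_{ij}$, and below $j$ otherwise. By (3), its instability is

$$4\sum_{i<j}w_iw_j\varphi_{ij}(1-\varphi_{ij})\le2\,\mathbf{Instab}_n(\mathbf S,\eta).$$

In (1), breaking a tie changes the integrand from $|\Delta\eta|$ to at most $2|\Delta\eta|$. Other pairs are unaffected. ∎

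### A.2 Proof of Proposition 4

All indices range over $A$. Put $W_2=\sum_iw_i^2$, $W_3=\sum_iw_i^3$ and $V=\sum_{i,j}w_iw_jT_{ij}^2$.

By transitivity, $\sigma_{ij}+\sigma_{jk}+\sigma_{ki}=\pm1$ when $i,j,k$ are distinct. The sum is zero otherwise. Therefore

$$\sum_{i,j,k}w_iw_jw_k(T_{ij}+T_{jk}+T_{ki})^2\le\sum_{i,j,k\text{ distinct}}w_iw_jw_k=\alpha^3-3\alpha W_2+2W_3.$$

By antisymmetry, $\sum_{i,k}w_iw_kT_{ij}T_{jk}=-r_j^2$. So the left-hand side equals $3\alpha V-6\sum_jw_jr_j^2$. The quantity to be bounded is $(\alpha^2-W_2-V)/2$, and we obtain

$$\frac{\alpha^2-W_2-V}{2}\ge\frac{\alpha^3-W_3}{3\alpha}-\frac1\alpha\sum_jw_jr_j^2.$$

Since $|r_j|\le\alpha$, the result follows. ∎

### A.3 Proof of Theorem 5

By Lemma 3, it suffices to prove the doubled bound for a tie-free algorithm.

Write $A(i)$ for the group containing $i$, and identify $\eta$ with a point of the box $\prod_iJ_{A(i)}$. Let $T(\eta)$ be the expected sign matrix of $\hat s_n$. Given the design points, each label vector has a probability that is a polynomial in $\eta$ of degree at most $n$. The law of the design does not depend on $\eta$. Hence $T$ is continuous in $\eta$, and so is

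$$r_i(\eta)=\sum_{j\in A(i)}w_jT_{ij}(\eta).$$

Map each coordinate $\eta_i$ to the projection of $\eta_i-r_i(\eta)$ onto $J_{A(i)}$. By Brouwer's theorem, this continuous self-map of the box has a fixed point $\eta$. At that point, $\eta_i=\min J_{A(i)}$ if $r_i>0$, and $\eta_i=\max J_{A(i)}$ if $r_i<0$.

Fix a group $A$ and put $Q_A=\sum_{i\in A}w_i|r_i|$. By antisymmetry $\sum_{i\in A}w_ir_i=0$, so the positive terms of this sum total $Q_A/2$ and the negative terms total $-Q_A/2$. With $|J_A|$ the length of $J_A$, we get

$$\sum_{i,j\in A}w_iw_j(\eta_i-\eta_j)T_{ij}=2\sum_{i\in A}w_i\eta_ir_i=-|J_A|\,Q_A.\tag{6}$$

As $|T_{ij}|\le1$, this also gives $\sum_{i,j\in A}w_iw_j|\eta_i-\eta_j|\ge|J_A|Q_A$. By (1), the pairs inside $A$ therefore contribute at least $|J_A|Q_A$ to the expected regret. All other pairs contribute nonnegatively, so

$$\mathbf{Reg}_n(\mathbf S,\eta)\ge\rho\sum_AQ_A.$$

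On the other hand, (3) and Proposition 4 give

$$\mathbf{Instab}_n(\mathbf S,\eta)\ge\sum_A\big(2I(A)-Q_A\big).\tag{7}$$

Combining the last two inequalities proves the theorem. ∎

### A.4 Proof of Corollary 6

Apply Theorem 5 with a single group $A$, $J_A=[1/4,3/4]$ and $\rho=1/2$. By (2), $2R(s)\le\mathrm{AUC}^*-\mathrm{AUC}(s)$, which gives (i).

For (ii), equations (2) and (6) show that $\mathbb E\,\mathrm{AUC}(\hat s_n)=1/2-Q_A/(8p(1-p))$ at the fixed point. The assumption forces $Q_A=0$, and (7) concludes. ∎

### A.5 Proof of Proposition 9

Let $g(t)=\{t\}(1-\{t\})$. This function is nonnegative and agrees with $f$ on $[-1,1]$, so $f\le g$. For the sawtooth $\beta(t)=\{t\}-1/2$, direct integration gives

$$\int_0^1\beta(u+t)\beta(u)\,du=\frac1{12}-\frac{g(t)}2.$$

With $H(u)=\sum_{i\in A}w_i\beta(u+y_i)$, it follows that

$$\sum_{i,j\in A}w_iw_jg(y_i-y_j)=\frac{\alpha^2}6-2\int_0^1H^2.$$

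The function $H$ is periodic and has slope $\alpha$ between its downward jumps. The jump sizes over one period are the sums of the $w_i$ over the classes of $y_i$ modulo $1$. Their cubes therefore add up to at least $\sum_iw_i^3$.

Over one period, the increase of $H^3$ along the linear pieces is $3\alpha\int_0^1H^2$, and this equals its total decrease at the jumps. A jump of size $d$ from height $a$ decreases $H^3$ by

$$a^3-(a-d)^3=3d\,(a-d/2)^2+d^3/4\ge d^3/4.$$

Thus $\int_0^1H^2\ge\sum_iw_i^3/(12\alpha)$, which gives the claim. ∎

### A.6 Proof of Lemma 10

The function $G(t,t')=t-\psi(t-t')$ is nondecreasing in both arguments and satisfies $G(t+c,t'+c)=G(t,t')+c$. It is therefore $1$-Lipschitz for the maximum norm. Equation (5) reads

$$y(x)=\frac1{1+\lambda}\Big(b(x)+\int G(y(x),y(z))\,\nu(dz)\Big).$$

The right-hand side defines a contraction of the space of bounded measurable functions, which gives existence and uniqueness.

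Solutions $y,y'$ associated with $b,b'$ satisfy $(1+\lambda)\|y-y'\|_\infty\le\|b-b'\|_\infty+\|y-y'\|_\infty$. This is the Lipschitz bound. Finally, $t\mapsto\lambda t+\int\psi(t-y(z))\,\nu(dz)$ is strictly increasing and sends $y(x)$ to $b(x)$. ∎

### A.7 Proof of Theorem 11

*Step 1: fluctuations of the bagged kernel.* Let $M^\circ=\mathbb E\,\sigma_{s_1}=\mathbb E\widehat M$. We claim that, for all $x,x'$,

$$\operatorname{Var}\widehat M(x,x')\le\frac1B+\frac{n^*}n.\tag{8}$$

This is the usual variance reduction of bagging, and we include the argument. Given $\mathcal D_n$, the trees are i.i.d., so the conditional variance is at most $1/B$.

Let $L$ be the list of indices in the first resample, and put $g_L=\mathbb E[\sigma_{s_1}(x,x')\mid\mathcal D_n,L]$. For fixed $L$, take the orthogonal decomposition $g_L=\sum_{E\subset\{1,\dots,n\}}g_{L,E}$ of Hoeffding (1948). The component $g_{L,E}$ vanishes unless every index of $E$ occurs in $L$. For $E\neq\emptyset$, that event has probability at most $n^*/n$. Orthogonality and the Cauchy–Schwarz inequality give

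$$\operatorname{Var}(\mathbb E_L\,g_L)=\sum_{E\ne\emptyset}\|\mathbb E_L\,g_{L,E}\|_2^2\le\frac{n^*}n\,\mathbb E_L\sum_{E\ne\emptyset}\|g_{L,E}\|_2^2\le\frac{n^*}n.$$

This proves (8).

*Step 2: adding the test pair to the unlabeled sample.* Let $N=m+2$, and let $Z_{m+1}=X$ and $Z_{m+2}=X'$ be independent of everything else. Put

$$\tilde y=y[\nu_N,\widehat M],\qquad F=\widehat M-\psi(\Delta\tilde y).$$

The kernel $F$ is antisymmetric, $|F|\le2$, and

$$\lambda\tilde y(x)=\int F(x,z)\,\nu_N(dz).\tag{9}$$

Hence $\tilde y$ solves (5) for the measure $\nu_m$, with a right-hand side that differs from that of $\hat y$ by $\int F(x,z)(\nu_N-\nu_m)(dz)$. The signed measure $\nu_N-\nu_m$ is $2/N$ times a difference of probability measures. So this perturbation is at most $8/N$ in absolute value, and Lemma 10 gives

$$\|\psi(\Delta\hat y)-\psi(\Delta\tilde y)\|_\infty\le\frac{16}{\lambda N}.\tag{10}$$

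In the rest of this proof, subscripts $i,j$ denote evaluation at $Z_i,Z_j$. The inner product and the norm are those of $L^2(\nu_N)$.

The trees are independent of $Z_1,\dots,Z_N$, and $\tilde y$ depends on these points symmetrically. Let $k$ be any kernel that vanishes on the diagonal and is built from $\tilde y$, $\widehat M$ and deterministic functions. By exchangeability,

$$\mathbb E\,k(X,X')=\frac N{N-1}\,\mathbb E\Big[\frac1{N^2}\sum_{i,j}k_{ij}\Big],\qquad\text{where }\frac N{N-1}\le\frac32.\tag{11}$$

*Step 3: accuracy.* We use (9), antisymmetry, the bound $|\widehat M|\le1$, and Proposition 9 with weights $1/N$:

$$\lambda\|\tilde y\|^2=\frac1{2N^2}\sum_{i,j}(\tilde y_i-\tilde y_j)F_{ij}\le\frac1{2N^2}\sum_{i,j}f(\tilde y_i-\tilde y_j)\le\frac1{12}.$$

Using (9) again,

$$\Big|\frac1{2N^2}\sum_{i,j}(\eta_i-\eta_j)F_{ij}\Big|=\big|\langle\eta-\tfrac12,\lambda\tilde y\rangle\big|\le\frac12\sqrt{\frac\lambda{12}}.$$

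By (1) and (4),

$$\mathbf{Reg}_{n+m}(\mathbf F,\eta)-\mathbb E\,R(s_1)=\tfrac12\,\mathbb E\big[\big(\Delta\eta\cdot(\widehat M-\psi(\Delta\hat y))\big)(X,X')\big].$$

By (10), replacing $\hat y$ by $\tilde y$ changes this by at most $8/(\lambda N)$. By (11), the resulting expression is at most $\frac34\sqrt{\lambda/12}\le\sqrt\lambda/4$ in absolute value. This proves the first inequality of the theorem.

*Step 4: fluctuations of the consensus.* Let $y^\circ=y[\mu,M^\circ]$, which is deterministic, and put

$$F^\circ=M^\circ-\psi(\Delta y^\circ),\qquad\delta=\tilde y-y^\circ,\qquad a=\psi(\Delta\tilde y)-\psi(\Delta y^\circ).$$

Subtracting the identity $\lambda y^\circ(x)=\int F^\circ(x,z)\,\mu(dz)$ from (9) gives

$$\lambda\delta_i+\frac1N\sum_ja_{ij}=e_i,$$

where

$$e_i=\frac1N\sum_j(\widehat M-M^\circ)_{ij}+\frac1N\sum_j\Big(F^\circ_{ij}-\int F^\circ(Z_i,z)\,\mu(dz)\Big).$$

Since $\psi$ is nondecreasing and $1$-Lipschitz, $a_{ij}(\delta_i-\delta_j)\ge a_{ij}^2$. Taking the inner product with $\delta$ and using antisymmetry,

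$$\lambda\|\delta\|^2+\frac1{2N^2}\sum_{i,j}a_{ij}^2\le\langle e,\delta\rangle\le\lambda\|\delta\|^2+\frac{\|e\|^2}{4\lambda}.$$

Hence $N^{-2}\sum_{i,j}a_{ij}^2\le\|e\|^2/(2\lambda)$.

We now bound $\mathbb E\,e_i^2$. Given $Z_1,\dots,Z_N$, the first average in $e_i$ is centered, and by (8) its second moment is at most $1/B+n^*/n$. The second average is a function of $Z_1,\dots,Z_N$, so the two are orthogonal. Given $Z_i$, the terms $j\ne i$ of the second average are independent and centered, with variance at most $4$. The term $j=i$ is then a constant of absolute value at most $2$, because $F^\circ_{ii}=0$. Thus

$$\mathbb E\,e_i^2\le\frac1B+\frac{n^*}n+\frac4N,$$

and (11) yields

$$\mathbb E\,a(X,X')^2\le\frac3{4\lambda}\Big(\frac1B+\frac{n^*}n+\frac4N\Big).$$

Put $\hat a=\psi(\Delta\hat y)-\psi(\Delta y^\circ)$. Both $a$ and $\hat a$ are bounded by $2$, so (10) gives $\hat a^2\le a^2+64/(\lambda N)$. Therefore

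$$\mathbb E\,\hat a(X,X')^2\le v/\lambda.\tag{12}$$

*Step 5: instability.* Let $\Phi=\psi_+(\Delta\hat y)$. By (4), the function $\varphi$ of the forest is $\mathbb E\,\Phi$. Hence, pointwise on $\mathcal X^2$,

$$2\varphi(1-\varphi)=2\,\mathbb E[\Phi(1-\Phi)]+2\operatorname{Var}\Phi.\tag{13}$$

The positive and negative parts of real numbers satisfy $(t_+-t'_+)^2+(t_--t'_-)^2\le(t-t')^2$. Pairing $(x,x')$ with $(x',x)$ and using (12), we get

$$2\iint\operatorname{Var}\Phi\,d\mu\,d\mu\le2\,\mathbb E\iint\big(\Phi-\psi_+(\Delta y^\circ)\big)^2d\mu\,d\mu\le\mathbb E\,\hat a(X,X')^2\le\frac v\lambda.\tag{14}$$

The first term of (13) integrates to $\mathbb E\iint f(\Delta\hat y)\,d\mu\,d\mu$. The function $x\mapsto\int\widehat M(x,z)\,\nu_m(dz)$ takes finitely many values, and by Lemma 10 so does $\hat y$. Proposition 9, applied to the level sets of $\hat y$ of positive mass, bounds the integral by $1/6$.

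If the trees are constant on the cells of $\mathcal P$, then so is $\hat y$, and Proposition 9 gives $I(w)$ instead. The statement for $\lambda=v^{2/3}$ follows from $8/m\le v/8$. ∎

### A.8 Proof of Theorem 12

(i) We may assume $\rho\le1$. Apply Theorem 5 to the level sets of $\eta_0$, with $J_A=[t-\rho,t+\rho]\cap[0,1]$ for the level $t$. The regret term tends to zero by uniform consistency. A constant $\eta_0$ gives the global bound.

(ii) Each tree is trained on $n^*$ independent observations. Empirical frequencies converge to $\eta$ in mean, uniformly in $\eta$. Since $R(s)\le2\,\mathbb E|s(X)-\eta(X)|$, we have $\sup_\eta\mathbb E\,R(s_1)\to0$. Theorem 11 and part (i) then give uniform consistency and the global limit.

For the local limit, there is $\gamma>0$ with the following property for all small enough $\rho$. If $\|\eta-\eta_0\|_\infty\le\rho$ and $\eta_0(i)>\eta_0(j)$, then $\eta_i-\eta_j\ge\gamma$. Such an unordered pair contributes at most $2w_iw_j(1-\varphi_{ij}+\varphi_{ji})$ to (3). It contributes exactly $w_iw_j(\eta_i-\eta_j)(1-\varphi_{ij}+\varphi_{ji})$ to the expected regret.

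For the remaining pairs, use (13), (14), and Proposition 9 on each level set of $\eta_0$. Altogether,

$$\mathbf{Instab}_n(\mathbf F^*,\eta)\le I(w,\eta_0)+\frac v\lambda+\frac2\gamma\,\mathbf{Reg}_n(\mathbf F^*,\eta).$$

The last two terms vanish uniformly, and (i) supplies the matching lower bound.

(iii) Use the tie-free part of Theorem 5 for the lower bounds. For the upper bounds and for consistency, apply Lemma 3 to $\mathbf F^*$. ∎

### A.9 Proof of Corollary 13

Let $\mu$ be uniform on the $K$ points. Then $\inf_{s\in\mathcal S}R(s)=0$ for every $\eta$. Any algorithm that learns $\mathcal S$ is thus uniformly consistent on these points, and Theorem 12(i) gives the lower bound.

For the upper bound, use an algorithm that learns $\mathcal S$ as the base algorithm, with the other parameters as in $\mathbf F^*$. Each tree sees $n^*\to\infty$ independent observations. By Theorem 11, the forest learns $\mathcal S$ and its instability is at most $1/6+v^{1/3}$ for every distribution. ∎

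### A.10 Proof of Theorem 14

*Lower bound.* Choose $i\ne j$ with $w_iw_j=\omega$. Fix one posterior with $\eta_i>\eta_j$ and another with $\eta_i<\eta_j$. By consistency, $\varphi_{ij}$ tends to $1$ under the first and to $0$ under the second. By continuity, for large $n$ it equals $1/2$ somewhere on the segment joining them. There, (3) is at least $\omega/2$.

*Construction.* Let $\gamma=n^{-1/4}$ and $D=K(K-1)$. For $z\in\mathbb R^K$, join $i$ and $j$ when $|z_i-z_j|<\gamma$. Order the connected components by their $z$-values, and order the points within each component by index. Call the resulting strict order $\pi(z)$. It depends only on which of the inequalities $z_i-z_j\ge\gamma$ hold. It is therefore constant on any convex set on which

$$t(z)=\min_{i\ne j}|z_i-z_j-\gamma|$$

stays positive.

Fix a reference strict order $\pi_0$. Any strict order $\pi$ is reached from $\pi_0$ by at most $D/2$ adjacent transpositions. Perform each one in two moves, first tying the two points and then separating them. Repeating the last term if necessary, we obtain rankings $\pi^{(0)}=\pi_0,\dots,\pi^{(D)}=\pi$ whose consecutive terms are at distance at most $\omega$. Fix one such path for each $\pi$.

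Let $\hat\eta$ be the vector of empirical frequencies. The algorithm returns

$$\pi(\hat\eta)^{(\ell(\hat\eta))},\qquad\text{where }\ell(z)=\min\{D,\lfloor2Dt(z)/\gamma\rfloor\}.$$

*Stability.* With probability tending to $1$ uniformly in $\eta$, the vector $\hat\eta$ lies in

$$\mathcal B=\{z:\|z-\eta\|_\infty<\gamma/(8D)\}.$$

Any two values of $2Dt/\gamma$ on $\mathcal B$ differ by less than $1$. So $\ell$ takes at most two values there, and they are consecutive.

If $\ell$ vanishes on $\mathcal B$, the output is $\pi_0$ throughout $\mathcal B$. Otherwise $t>0$ on all of $\mathcal B$, so $\pi$ is constant there. In both cases the output takes at most two values on $\mathcal B$, at distance at most $\omega$. Two independent runs that fall in $\mathcal B$ differ with probability at most $1/2$. Hence the instability is at most $\omega/2+o(1)$, uniformly in $\eta$.

*Consistency.* Fix $\eta$, and take $n$ so large that every nonzero $|\eta_i-\eta_j|$ exceeds $2\gamma$. Then $t(\eta)\ge\gamma$, so $t\ge\gamma/2$ and $\ell=D$ on $\mathcal B$. For $z\in\mathcal B$, the connected components are exactly the level sets of $\eta$, in the correct order. The output therefore has zero regret with probability tending to $1$. ∎
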